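# Limits of Local Search with Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is the standard route to good approximations for geometric hitting sets. A $(k,k-1)$-local search repeatedly replaces at most $k$ points of its solution by fewer points. For disks, Bus, Garg, Mustafa and Ray showed that it begins to give a constant factor at exactly $k=3$. We ask what becomes of this threshold when each range must be hit a prescribed number of times, at most $d$.

The number 3 turns out to be the first of infinitely many thresholds,
$$k_L=1+2^1+4^2+\dots+(2L)^L=3,\ 19,\ 235,\ 4331,\ \dots$$
For every fixed $k$ with $k_L\le k<k_{L+1}$, we prove that the worst-case ratio of the search is $\Theta(d^{1/L})$, both for hitting halfspaces in $\mathbb R^3$ and for covering points by disks in the plane. The thresholds are isoperimetric: $k_L$ is the least size of a subset of $\mathbb Z^L$ whose surface is smaller than its volume.

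For hitting disks the same upper bounds hold, and we match them for $3\le k\le113$ and $235\le k\le1560$. In all three problems, swaps of size $O(d)$ give a constant factor, while swaps of size $d^{1-\epsilon}$ do not, for any fixed $\epsilon>0$.

## 1 Introduction

In the *multi-hitting set* problem we are given a finite set $P$ and a finite family of ranges, each range $H$ having a positive integer *demand* $\delta(H)$. A set $S\subseteq P$ is *feasible* if $|S\cap H|\ge\delta(H)$ for every range. We seek a feasible set of the minimum size, denoted OPT. Unit demands give the hitting set problem, and larger demands model redundancy.

We consider three geometric cases:

- hitting halfspaces in $\mathbb R^3$ with given points;
- hitting disks in the plane with given points;
- covering points in the plane with given disks, where the points carry the demands.

The first case contains the other two. For hitting disks, lift the plane to a paraboloid. For covering, map the disk with center $(\alpha,\beta)$ and radius $r$ to the point $(\alpha,\beta,r^2-\alpha^2-\beta^2)$, and map the point $(x,y)$ to the halfspace $\{(\alpha,\beta,\gamma):2x\alpha+2y\beta+\gamma\ge x^2+y^2\}$.

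Chekuri, Clarkson and Har-Peled [8] obtained constant-factor approximations for these problems by rounding a linear program. Bansal and Pruhs [3] extended this to weights. For pseudodisks, Raman and Ray [15] reached the factor $2+\epsilon$, using local search as an approximation scheme for demands bounded by a constant.

### 1.1 Local search.

Call a feasible set $S$ *$k$-locally optimal* if there are no $X\subseteq S$ and $Y\subseteq P\setminus S$ with $|Y|<|X|\le k$ for which $(S\setminus X)\cup Y$ is feasible. These are the sets at which $(k,k-1)$-local search can stop. Let $\Gamma(k,d)$ be the supremum of $|S|/\mathrm{OPT}$ over all such sets, in instances with demands at most $d$. We write $\Gamma_{\rm half}$, $\Gamma_{\rm hit}$ and $\Gamma_{\rm cov}$ for the three cases, so that $\Gamma_{\rm hit},\Gamma_{\rm cov}\le\Gamma_{\rm half}$.

The case $d=1$ has been studied closely. Mustafa and Ray [14] proved that $\Gamma_{\rm hit}(k,1)=1+O(1/\sqrt k)$ for large $k$, and Jartoux and Mustafa [11] showed that this order is tight. At the other end, the ratio is unbounded for $k\le2$, and Bus, Garg, Mustafa and Ray [5] proved that $\Gamma_{\rm hit}(3,1)=8$. Antunes, Mathieu and Mustafa [2] settled the next value, $\Gamma_{\rm hit}(4,1)=4$.

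### 1.2 Our Contributions.

How large must the swaps be once there are demands? Since the problems have constant-factor approximations for all $d$, one might expect some fixed swap size to give a constant factor too. We know of no earlier study of the dependence of $\Gamma(k,d)$ on $d$. We show that no fixed size suffices, and that the order of the ratio improves only at isolated values of $k$. Put $k_0=1$ and $k_L=k_{L-1}+(2L)^L$.

**Theorem** (Proof in Sections 2 and 3)**.** *Fix $L\ge1$ and $k$ with $k_L\le k<k_{L+1}$. Then $\Gamma_{\rm half}(k,d)$ and $\Gamma_{\rm cov}(k,d)$ are $\Theta(d^{1/L})$, with constants depending only on $L$.*

| Swap size $k$ | Halfspaces; covering by disks | Hitting disks |
|---|---|---|
| 3 to 18 | $\Theta(d)$ | $\Theta(d)$ |
| 19 to 234 | $\Theta(d^{1/2})$ | $O(d^{1/2})$, tight for $k\le113$ |
| 235 to 4330 | $\Theta(d^{1/3})$ | $O(d^{1/3})$, tight for $k\le1560$ |
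| $k_L$ to $k_{L+1}-1$ | $\Theta(d^{1/L})$ | $O(d^{1/L})$ |

Table 1: The ratio of local search with demands at most $d$.

**Theorem** (Proof in Sections 2 and 3)**.** *The bounds for hitting disks in Table 1 hold. Moreover, if $d$ is large enough in terms of $k$, then $\Gamma_{\rm hit}(k,d)=d^{(1+o(1))\log\log k/\log k}$, where $o(1)$ tends to zero as $k\to\infty$.*

We also determine the swap size needed for a constant factor, up to a factor $d^{o(1)}$.

**Theorem** (Proof in Sections 2 and 3)**.** *In all three cases $\Gamma(Cd+1,d)=O(1)$ for an absolute constant $C$, while $\Gamma(\lfloor d^{1-\epsilon}\rfloor,d)\to\infty$ as $d\to\infty$ for every fixed $0<\epsilon<1$. With unrestricted demands, even swaps of size $|P|^{1-\epsilon}$ give no constant factor.*

**Remark:** If a point may be chosen several times, the upper bound $O(d^{1/L})$ holds with $d$ replaced by the ratio of the largest demand to the smallest. In that model, $(3,2)$-local search gives an absolute constant factor when all demands are equal. We leave open the case of equal demands without repetition, and the exact exponent for hitting disks at every $k$, starting with $k=114$.

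The idea is to sort the demands into $L$ scales, each spanning a factor of about $d^{1/L}$. A solution that is too large contains an $L$-dimensional array of points, with one axis per scale. Removing a down-closed part of this array can be repaired with at most as many points as that part has surface. The lower bounds force the search to pay this price.

## 2 Analysis of Quality of Local Search

Throughout this section, $B$ (blue) and $R$ (red) are disjoint finite subsets of $\mathbb R^3$ whose union is in general position. They stand for the current solution and an optimal one. Halfspaces are closed. A halfspace is *$m$-light* if it contains at most $m$ blue points.

We use three known facts.

**(F1) Nets [10].** For fixed $\epsilon>0$, every multiset of $n$ points has a subset of size $O(1)$ that meets every halfspace containing at least $\epsilon n$ of the points.

**(F2) Shallow cuttings [13, 7].** Let points in general position have positive integer weights of total $n$. Let $M\ge1$, and consider a finite family of halfspaces, each of weight at most $M$. There are $O(1+n/M)$ *containers*, each a union of three halfspaces and of weight $O(M)$, such that every member of the family lies in a container.

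The usual statement is the dual one. Given $n$ planes, the points with at most $M$ planes below them are covered by $O(1+n/M)$ downward triangular prisms, each meeting $O(M)$ planes. Apply it to upper and lower halfspaces separately; the top corners of a prism give a container. To allow weights, replace a point of weight $w$ by the corners of $w$ tiny tetrahedra around it.

**(F3) Shallow cells [9].** Fix $s$. Given $n\ge1$ halfspaces, the points lying in at most $s$ of them fall into $O(n)$ classes according to which halfspaces contain them.

### Preparing for the swap.

The first lemma finds many blue points whose ranges can all be served by a small red set. Shallow cuttings were used earlier to speed up covering algorithms by Chan and He [6].

**Lemma 1.** *There is an absolute integer constant $C\ge2$ with the following property. Let $1\le t\le M\le|B|$ be integers with $|R|/t\le|B|/M$. Then there are $W\subseteq B$ and $R'\subseteq R$, with $|W|\ge M/C$ and $|R'|\le Ct$, such that every $M$-light halfspace $H$ meeting $W$ satisfies*
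$$|H\cap R'|\ge\min\{t,|H\cap R|\}.$$

*Proof.* Give blue points weight 1 and red points weight $w=\lceil M/t\rceil\le2M/t$. The set $V=B\cup R$ has weight at most $3|B|$. Let $C_0$ be the net size in (F1) for $\epsilon=1/8$, and put $a_0=2C_0+8$.

Let $\Omega$ be the intersection of the sets $\operatorname{conv}(U)$ over all $U\subseteq V$ for which $V\setminus U$ has weight at most $a_0M$. Its complement is a finite union of open halfspaces of weight at most $a_0M$. Their closures have weight at most $a_0M+3w\le(a_0+6)M$. By (F2), the complement of $\Omega$ is covered by a family $\mathcal G$ of $O(|B|/M)$ halfspaces, each of weight at most $aM$ for an absolute constant $a$.

**Case 1: at least half of the blue points lie in members of $\mathcal G$.** Apply (F2) to the halfspaces of weight at most $(a+7)M$, taking one for each possible intersection with $V$. The containers have $O(|B|)$ incidences with blue points in total. Hence at least $|B|/4$ blue points lie in a member of $\mathcal G$ and in only $O(1)$ containers. By (F3), some $\Omega(M)$ of these lie in exactly the same containers. Let $W$ be these points, and let $R'$ be the set of red points in those containers. Then $|R'|=O(M/w)=O(t)$.

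Let $H=\{f\ge0\}$ be $M$-light and contain $b\in W$. Choose a halfspace $H_0=\{f_0\ge0\}$ of weight at most $aM$ that contains $b$, with boundary not parallel to that of $H$. For $0\le\lambda\le1$, the halfspace
$$H_\lambda=\{(1-\lambda)f_0+\lambda f\ge0\}$$
contains $b$ and lies in $H_0\cup H$.

Take the least $\lambda$ for which $H_\lambda$ contains at least $\min\{t,|H\cap R|\}$ red points of $H$. Either $\lambda=0$, or by general position $H_\lambda$ contains at most $t+2$ such points. So its weight is at most $aM+M+(t+2)w\le(a+7)M$. Therefore $H_\lambda\cap V$ lies in a container that contains $b$, and its red points belong to $R'$.

**Case 2: more than half of the blue points lie in no member of $\mathcal G$.** The closure of the region outside $\mathcal G$ is a convex polytope inside $\Omega$ with $O(|B|/M)$ facets. Divide it into $O(|B|/M)$ tetrahedra. One of them contains a set $W$ of $\Omega(M)$ blue points. A halfspace meeting $W$ contains a corner $p\in\Omega$ of this tetrahedron.

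We claim that for any $E\subseteq R$ of weight at most $2C_0M$, some set of at most $C_0$ points of $R\setminus E$ hits all $M$-light halfspaces containing $p$. Regard each red point as $w$ copies. Using Carathéodory's theorem, successively choose $2M$ disjoint groups of at most four copies from $V\setminus E$, each with $p$ in its convex hull. This is possible because $p\in\Omega$, and $E$ together with the exhausted points always has weight at most $a_0M$.

An $M$-light halfspace containing $p$ meets every group. It therefore contains at least $M$ of the at most $8M$ chosen red copies, and (F1) proves the claim.

Apply the claim $t$ times, with $E$ the union of the sets found so far. Its weight stays at most $C_0tw\le2C_0M$. Doing this for each of the four corners gives $R'$. $\square$

Two blue points are in *$m$-conflict* if some $m$-light halfspace contains both.

**Lemma 2.** *Every induced subgraph of the $m$-conflict graph has average degree $O(m)$.*

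*Proof.* Let $B'\subseteq B$, and assume $|B'|>m$, as otherwise there is nothing to prove. By (F2), all conflicting pairs in $B'$ lie in $O(|B'|/m)$ containers, each with $O(m)$ points of $B'$. $\square$

Given $N\subseteq R$, call $b\in B$ *$(m,N)$-hard* if the $m$-light halfspaces that contain $b$ and meet $N$ cannot all be hit by at most two points of $N$. The next lemma extends the count of blue vertices of degree at least three in [5]. Its convex hull argument follows the exchange graph of [14].

**Lemma 3.** *The number of $(m,N)$-hard points is $O(m|N|)$.*

*Proof.* By Lemma 2, the conflict graph can be colored with $O(m)$ colors. So it suffices to show that a nonempty conflict-free set $I$ of hard points has size at most $9|N|$.

An $m$-light halfspace containing $b\in I$ contains no other point of $I$. Since $b$ is hard, this gives:

(†) $b$ is not in the convex hull of $I\setminus\{b\}$ together with at most two points of $N$.

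We have $|N|\ge3$, so $Q=\operatorname{conv}(I\cup N)$ is three-dimensional. For every point of $N$ interior to $Q$, mark four vertices of $Q$ whose hull contains it. At most $4|N|$ vertices are marked.

Let $b\in I$ be an unmarked vertex. An $m$-light halfspace that contains $b$ and meets $N$ contains a second vertex of $Q$. The vertices in a halfspace induce a connected subgraph of the graph of $Q$, so the halfspace contains a neighbor of $b$, necessarily in $N$. Thus $b$ has at least three neighbors in $N$. A planar bipartite graph has at most twice as many edges as vertices, so there are at most $2|N|$ such points $b$.

Now fix $b_0\in I$. Every other point of $I$ interior to $Q$ lies in a tetrahedron spanned by $b_0$ and a facet $F$. By (†), all corners of $F$ are in $N$, and there are at most $2|N|$ such facets.

Suppose two of these points, $b$ and $b'$, lie in the same tetrahedron, with $b'$ no farther than $b$ from the plane of $F$. Then $b\notin\operatorname{conv}(F\cup\{b'\})$. Subdividing the tetrahedron at $b'$ puts $b$ in the hull of $b_0$, $b'$ and two corners of $F$, contrary to (†).

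Altogether, $|I|\le4|N|+2|N|+2|N|+1\le9|N|$. $\square$

### The Swap.

The *surface* $\partial A$ of a finite set $A\subseteq\mathbb Z^L$ is the number of lattice edges with exactly one end in $A$. It is zero when $L=0$. If $A$ consists of nested slices $A_1\supseteq A_2\supseteq\cdots$ at consecutive values of the last coordinate, then
$$\partial A=2|A_1|+\sum_j\partial A_j.\tag{1}$$
Write $[c]=\{1,\dots,c\}$. A *down-set* is a subset of $[c]^L$ that is closed under decreasing coordinates. Its slices are nested down-sets.

**Lemma 4.** *For all integers $c\ge2$ and $L\ge0$ there is an integer $K=K(c,L)$ with the following property. Let $q\ge c$ and $t\ge1$ be integers, and suppose that*
$$|B|\ge Kq\max\{|R|,\,tq^{L-1}\}.$$
*Then there is an injection $\varphi:[c]^L\to B$ such that for every down-set $A$ there is a set $Y\subseteq R$, with $|Y|\le\partial A$, for which $X=\varphi(A)$ satisfies*
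$$|H\cap Y|\ge|H\cap X|\quad\text{or}\quad|H\cap(B\setminus X)|\ge\rho\tag{2}$$
*for every halfspace $H$ and every integer $\rho$ with $t\le\rho<tq^L$ and $\rho\le|H\cap R|$.*

*Proof.* We use induction on $L$. For $L=0$ no $\rho$ qualifies, so $K=1$, any blue point and $Y=\emptyset$ will do.

Let $L\ge1$. Implied constants below depend on $c$ and $L$, but not on $K\ge2$, which is chosen last. Put
$$\tau=tq^{L-1},\qquad m=2q\tau,\qquad x=c^{L-1}\le\tau.$$
Apply Lemma 1 with $\tau$ in place of $t$ and with $M=Kq\tau\ge m$. It gives $W$ and $R'$ with $|W|\ge Kq\tau/C$ and $|R'|\le C\tau$.

*Step 1: a bounded set of red candidates.* There is a set $N\subseteq R'$ of size $O(1)$ such that every halfspace with at least $\tau$ points of $R'$ has at least $x$ points of $N$. If $x>\tau/2$, take $N=R'$. Otherwise perform $x$ rounds, each choosing a $1/(2C)$-net of the points of $R'$ not yet chosen. As long as such a halfspace has fewer than $x$ chosen points, it has at least $\tau/2$ unchosen ones, and so it gains a point in the next round.

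*Step 2: blue points with a common repair.* Delete from $W$ all points that are $(m,N')$-hard for some $N'\subseteq N$. By Lemma 3 this deletes $O(m)$ points.

For each remaining $b$, define sets $Z_1,\dots,Z_x$ in turn. Let $N_i=N\setminus(Z_1\cup\dots\cup Z_{i-1})$. Choose $Z_i\subseteq N_i$ of size at most two, hitting all $m$-light halfspaces that contain $b$ and meet $N_i$. Then:

(‡) For $i\le x$, an $m$-light halfspace containing $b$ and at least $x$ points of $N$ contains at least $i$ points of $Z_1\cup\dots\cup Z_i$.

Indeed, if it has only $i-1$ points in the earlier sets, then it meets $N_i$, and hence it meets $Z_i$.

There are $O(1)$ possible sequences $(Z_i)$. By Lemma 2, at least half of the original set $W$ has $m$-conflict degree $O(m)$ within $W$. So for large $K$ there is a set $W'\subseteq W$ of size $\Omega(Kq\tau)$ whose points have degree $O(m)$ and share one sequence $(Z_i)$.

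*Step 3: the slices.* For $j=1,\dots,c$ we construct $\varphi_j:[c]^{L-1}\to W'$. Obtain $W_j$ from $W'$ by deleting the images of $\varphi_1,\dots,\varphi_{j-1}$ and all points in $m$-conflict with them. This deletes $O(q\tau)$ points. For large $K$ we therefore have
$$|W_j|\ge K(c,L-1)\,q\,C\tau\ge K(c,L-1)\,q\max\{|R'|,\,tq^{L-2}\}.$$
Let $\varphi_j$ be given by induction for the blue set $W_j$ and the red set $R'$. Define $\varphi(\cdot,j)=\varphi_j$.

Let $A$ be a down-set with slices $A_j$. Put $X_j=\varphi_j(A_j)$, let $Y_j$ be the red set supplied for $A_j$, and define
$$Y=Z_1\cup\dots\cup Z_{|A_1|}\cup Y_1\cup\dots\cup Y_c.$$
By (1), $|Y|\le\partial A$.

*Step 4: checking (2).* We may assume that $H$ meets $X$. If $H$ is not $m$-light, it keeps more than $2q\tau-c^L\ge q\tau>\rho$ blue points.

Otherwise $H$ meets exactly one $X_j$, because points in different slices are not in conflict. By Lemma 1, $|H\cap R'|\ge\min\{\tau,\rho\}$. If $\rho\ge\tau$, then $H$ has at least $x$ points of $N$, and (‡) gives
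$$|H\cap Y|\ge|A_1|\ge|X_j|\ge|H\cap X|.$$
If $\rho<\tau$, induction gives $|H\cap Y_j|\ge|H\cap X_j|$ or $|H\cap(W_j\setminus X_j)|\ge\rho$. Since $H\cap X=H\cap X_j$, either one implies (2). $\square$

### Analysis of the Swap.

It remains to choose a down-set with less surface than volume. Let $A^{(0)}$ be a single point, and put
$$A^{(L)}=[2L]^L\cup\bigl(A^{(L-1)}\times\{2L+1\}\bigr).$$
This is a down-set of $[2L+1]^L$. The cube $[2L]^L$ has volume and surface both equal to $(2L)^L$. By (1), the extra slice adds $\partial A^{(L-1)}$ to the surface. Hence
$$|A^{(L)}|=k_L\le(2L+1)^L,\qquad\partial A^{(L)}=k_L-1.\tag{3}$$

**Theorem 1.** *For fixed $L\ge1$ and $k\ge k_L$, we have $\Gamma_{\rm half}(k,d)=O(d^{1/L})$. If points may be chosen repeatedly and all demands lie in $[t,\Delta t]$ for an integer $t\ge1$, the ratio is $O(\Delta^{1/L})$.*

*Proof.* Let $S$ be $k$-locally optimal and let $S^*$ be optimal. Enlarge the halfspaces slightly and perturb the points into general position, keeping all incidences. Put $B=S\setminus S^*$ and $R=S^*\setminus S$.

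The *residual demand* of a range $H$ is $\rho(H)=\delta(H)-|H\cap S\cap S^*|$. It is at most $\min\{d,|H\cap R|\}$. Let $\rho^*$ be the largest residual demand. If $\rho^*\le0$, any blue point could be dropped, so $B=\emptyset$ and we are done.

Otherwise put $c=2L+1$ and $q=\max\{c,\lfloor d^{1/L}\rfloor+1\}$. Choose $\ell\le L$ with $q^{\ell-1}\le\rho^*<q^\ell$, and note that $q^{\ell-1}\le|R|$.

Suppose that $|B|\ge K(c,\ell)\,q|R|$. Apply Lemma 4 in dimension $\ell$, with $t=1$ and $A=A^{(\ell)}$. By (3), $|Y|<|X|\le k$. By (2), $(S\setminus X)\cup Y$ meets the demand of every range with positive residual demand, and $S\cap S^*$ meets the other demands. This contradicts local optimality. Hence $|S|\le K(c,\ell)\,q|S^*|$.

With repetitions, let $B$ and $R$ be disjoint perturbed copies of the entire multisets $S$ and $S^*$, and put $\rho(H)=\delta(H)$. Define $q$ using $\Delta$ in place of $d$, choose $\ell$ with $tq^{\ell-1}\le\rho^*<tq^\ell$, and apply Lemma 4 with the given $t$. $\square$

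**Theorem 2.** *With $C$ as in Lemma 1, $\Gamma_{\rm half}(Cd+1,d)\le2C^2$.*

*Proof.* Define $B$, $R$ and $\rho^*\ge1$ as in the first part of the preceding proof, and suppose that $|B|\ge2C^2|R|$. Apply Lemma 1 with $t=\rho^*$ and $M=2C^2t$. Replace any $Ct+1$ points of $W$ by $R'$.

An $M$-light range that loses a point receives its whole residual demand from $R'$. A range that is not $M$-light keeps at least $M-Ct\ge t$ blue points. So this is an improving swap of size at most $Cd+1$, a contradiction. $\square$

## 3 Analysis of Limits of Local Search

We first describe an abstract instance $T(h,m)$, for $h\ge1$ and $m\ge2$. Take the complete $m$-ary tree of height $h$. Its leaves are the blue elements, and $B_v$ denotes the set of leaves under a node $v$. A node $v$ of height $i\ge1$ has two sets $R_v^+$ and $R_v^-$ of its own, each with $m^{i-1}$ red elements. For each child $u$ of $v$ and each sign $\sigma$ there is a range
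$$B_u\cup R_v^\sigma\qquad\text{with demand }|B_u|=m^{i-1}.$$
The set $B$ of all blue elements and the set $R$ of all red elements are both feasible. The largest demand is $m^{h-1}$, and
$$|B|=m^h,\qquad|R|=2hm^{h-1},\qquad|B|/\mathrm{OPT}\ge m/(2h).\tag{4}$$

Let $s_h(n)$ be the least surface of an $n$-element subset of $\mathbb Z^h$. We need the edge-isoperimetric theorem for the lattice.

**(F4) [4, 1, 12].** For each $h$, the minima $s_h(n)$ are attained by a nested sequence of sets. For integers $h,c\ge1$ and $0\le r\le c^{h-1}$,
$$s_h(c^h+r)=2hc^{h-1}+s_{h-1}(r).$$
Moreover, $s_h(n)\ge2hn^{1-1/h}$ for $h,n\ge1$.

**Lemma 5.** *In $T(h,m)$, the set $B$ is $k$-locally optimal for every $k<k_h$.*

*Proof.* Let $X\subseteq B$ and $Y\subseteq R$ be such that $(B\setminus X)\cup Y$ is feasible. Put $x_v=|X\cap B_v|$. Since $B$ meets every demand with equality, $|Y\cap R_v^\sigma|\ge x_u$ for each child $u$ of $v$ and both signs.

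We claim that the subtree of a node $v$ of height $i$ holds at least $s_i(x_v)$ elements of $Y$. This is trivial for leaves. For other nodes, induction shows that the subtree holds at least
$$2\max_u x_u+\sum_u s_{i-1}(x_u)$$
elements, where $u$ ranges over the children of $v$. By (1), this is the surface of a stack of nested optimal sets of sizes $x_u$, arranged in decreasing order. So it is at least $s_i(x_v)$. In particular, $|Y|\ge s_h(|X|)$.

It remains to show that $s_h(n)\ge n$ for $n<k_h$, which we do by induction on $h$. For $n\le(2h)^h$, use the inequality in (F4). Otherwise $n=(2h)^h+r$ with $0<r<k_{h-1}\le(2h)^{h-1}$, and then $s_h(n)=(2h)^h+s_{h-1}(r)\ge n$. $\square$

Together with (3), the last paragraph shows that $k_h$ is the least size of a subset of $\mathbb Z^h$ with less surface than volume. We now realize the instance in the plane.

**Theorem 3.** *If $L\ge1$ and $k<k_{L+1}$, then $\Gamma_{\rm cov}(k,d)\ge\lfloor d^{1/L}\rfloor/(2L+2)$.*

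*Proof.* Put $h=L+1$ and $m=\lfloor d^{1/L}\rfloor$; the bound is trivial if $m=1$. By (4) and Lemma 5, it suffices to realize the elements of $T(h,m)$ as disks and its ranges as demand points.

We grow the tree from the root, keeping three conditions:

- Each current leaf $v$ has a blue disk $b_v$ and two red disks $r_v^\pm$ externally tangent to it.
- Each of these red disks meets no disk other than $b_v$ and contains no demand point.
- No demand point lies on the boundary of a disk.

To expand $v$, replace $b_v$ by $m$ distinct disks $b_u$, one for each child, each externally tangent to both $r_v^+$ and $r_v^-$. Such disks form a continuous one-parameter family. We can therefore take them so close to $b_v$ that they contain the same demand points and disturb no other leaf.

The disks $b_u$ touch $r_v^\sigma$ at distinct points $p_u^\sigma$. Indeed, two disks touching it at the same point would be nested, and could not both be externally tangent to the other red disk. So $p_u^\sigma$ lies only in $b_u$ and $r_v^\sigma$, and the nearby boundary points of $b_u$ lie in no other disk. Attach a tiny red disk $r_u^\sigma$ at one of these nearby points.

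Next enlarge $r_v^\pm$ very slightly. Near each $p_u^\sigma$, place a demand point that is interior to $b_u$ and $r_v^\sigma$ and outside all other disks. The three conditions hold again.

When the tree is complete, discard the red disks of its leaves. Replace each remaining red disk at height $i$ by $m^{i-1}$ nearly identical copies. The demand point placed for $(u,\sigma)$ now lies in exactly the disks of $B_u\cup R_v^\sigma$. $\square$

Theorems 1 and 3 prove the first theorem of the introduction. For hitting disks we realize $T(2,m)$ exactly, and for greater heights we use a weaker instance.

**Theorem 4.** *Let $L\ge1$ and $h=L+1$. Suppose that $k\le(1-2^{-1/h})^{-h}$, or that $L=1$ and $k\le18$. Then $\Gamma_{\rm hit}(k,d)\ge\lfloor d^{1/L}\rfloor/(2L+2)$.*

*Proof.* Again assume that $m=\lfloor d^{1/L}\rfloor\ge2$. For $j\in[m]$ and small $\eta>0$, define the disks
$$D_j^\pm=\{(x,y):(x-j)^2+y^2\mp2m^2y\le\eta^2\}.$$
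All the $D_j^+$ contain a fixed small neighborhood of $(0,1)$ and avoid one of $(0,-1)$. The reverse holds for the $D_j^-$. Place the red sets of the root in these two neighborhoods. The subtree of the $j$-th child will lie, with all its disks, within distance $O(\eta)$ of $(j,0)$. For small $\eta$, the disks $D_j^\pm$ avoid all the other subtrees.

**Case 1: $L=1$ and $k\le18$.** Put the blue points of the $j$-th child at $(j,y)$, for $m$ distinct values $y\in[0,\eta^3]$. Put its red points at $(j\pm2\eta,0)$.

The disk of radius $2\eta$ centered at $(j\pm2\eta,y)$ contains exactly $(j,y)$ and the corresponding red point. Each of $D_j^\pm$ contains all blue points of this child and neither of its red points. This realizes $T(2,m)$, and Lemma 5 applies because $k_2=19$.

**Case 2: $k\le(1-2^{-1/h})^{-h}$.** We recursively place the blue points on the $x$-axis, the red points of sign $+$ above it, and those of sign $-$ below it. Height zero is a single blue point. For each further level, use $m$ copies of the previous configuration, scaled by a factor proportional to $\eta$ so that the $j$-th lies within distance $\eta$ of $(j,0)$.

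The disk $D_j^+$ contains every point of the $j$-th copy with $y\ge0$. It contains no point with $y<-\eta^2/(2m^2)$, so for small $\eta$ it avoids the red points of sign $-$. The situation for $D_j^-$ is symmetric.

We obtain the elements and demands of $T(h,m)$, except that the range for $(u,\sigma)$ also contains the red points of sign $\sigma$ in the subtree of $u$. Thus (4) still holds.

Let $(X,Y)$ be an improving swap for $B$. Choose a sign $\sigma$ that is carried by at most half of $Y$. Put $x_v=|X\cap B_v|$, and let $g_v$ be $x_v$ minus the number of points of $Y$ of sign $\sigma$ in the subtree of $v$. At the root, $g_v>|X|/2$.

Feasibility gives $|Y\cap R_v^\sigma|\ge g_u$ for every child $u$ of $v$. Taking a child $u^*$ with the largest $x_u$, we get
$$g_v\le\sum_{u\ne u^*}g_u.$$
Clearly $g_v\le0$ if $x_v=0$. We claim that if $v$ has height $i\ge1$ and $x_v\ge1$, then
$$g_v\le x_v\bigl(1-x_v^{-1/i}\bigr)^i.$$
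For $i=1$ this says $g_v\le x_v-1$, which holds. For $i\ge2$, put $a=x_{u^*}$. By induction,
$$\frac{g_v}{x_v}\le\Bigl(1-\frac a{x_v}\Bigr)\bigl(1-a^{-1/(i-1)}\bigr)^{i-1}.$$
The $i$ numbers subtracted from 1 here have product $1/x_v$, so their mean is at least $x_v^{-1/i}$. Applying the inequality of arithmetic and geometric means to the $i$ factors proves the claim.

At the root we get $(1-|X|^{-1/h})^h>1/2$, that is, $|X|>(1-2^{-1/h})^{-h}\ge k$. Hence $B$ is $k$-locally optimal. $\square$

For $h=3$ and $h=4$, the quantity $(1-2^{-1/h})^{-h}$ exceeds 113 and 1560 respectively. This completes Table 1.

In general this quantity is at least $h^h$, because $1-2^{-1/h}\le1/h$. So for fixed $k$, Theorem 4 gives $\Omega(d^{1/L})$ when $k\le(L+1)^{L+1}$, while Theorem 1 gives $O(d^{1/L})$ when $k\ge(2L+1)^L$. In both cases the best choice of $L$ is $(1+o(1))\log k/\log\log k$. This proves the second theorem of the introduction. The third follows from Theorem 2 and our last result.

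**Theorem 5.** *Fix $0<\epsilon<1$. In all three cases, for large $d$,*
$$\Gamma(\lfloor d^{1-\epsilon}\rfloor,d)=\Omega\bigl((\log d/\log\log d)^\epsilon\bigr).$$
*Furthermore, there are instances with $\lfloor|P|^{1-\epsilon}\rfloor$-locally optimal solutions of arbitrarily large ratio.*

*Proof.* Let $k=\lfloor d^{1-\epsilon}\rfloor$, and let $L$ be the largest integer with $L^L\le k$. Then $L=\Theta(\log d/\log\log d)$ and $d^{1/L}\ge L^{1/(1-\epsilon)}\ge L^{1+\epsilon}$. Since $k<(L+1)^{L+1}$, Theorems 3 and 4 both apply and give the ratio $\Omega(L^\epsilon)$.

For the second statement, take either construction with large $h$ and $m=\lceil h^{1+\epsilon}\rceil$. By (4), $|P|\le2m^h$. Since $(1+\epsilon)(1-\epsilon)<1$, it follows that $|P|^{1-\epsilon}\le h^h$ for large $h$. The set $B$ is $h^h$-locally optimal, and its ratio is at least $h^\epsilon/2$. $\square$
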